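# Maximal codimension need not curb ill-condition: lower bounds for the numerical Jordan Canonical Form

Claude

*Autonomous unpublished manuscript*

**Abstract.** The numerical Jordan Canonical Form of Zeng and Li is obtained by projecting a matrix onto the nearby bundle of highest codimension. This paper proves lower bounds on the sensitivity that remains. Let a matrix of norm at most 2 have $r\ge2$ distinct eigenvalues and lie at distance $\delta$ from the other bundles of equal or higher codimension. In a fixed dimension, its eigenvalues have condition number $O(\delta^{-(r-1)})$ under perturbations that preserve the Jordan structure. We show that the exponent $r-1$ is attained for every $r$, in dimension $2r(r+1)$. For infinitely many dimensions $n$, this condition number can reach $2^{n/6}/(12n^4)$ at distance at least $1/(2n^3)$ from the boundary of the bundle. It can reach $2^{\sqrt{n/2}}/(12n^4)$ at that distance from all bundles of strictly higher codimension. Finally, for every $n\ge54$ divisible by 6, we construct two diagonalizable matrices in one bundle, with condition number at most 1 and $\delta\ge1/(4n)$, that are within $4\cdot2^{-n/6}$ of each other while their spectra are at least $1/6$ apart.

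**keywords** Jordan canonical form, matrix bundle, multiple eigenvalue, condition number

## 1 Introduction

This paper gives examples that limit the accuracy obtainable from knowing the exact Jordan structure of a perturbed matrix.

An ill-conditioned simple eigenvalue signals a nearby multiple eigenvalue. Following Ruhe [11] (1970), Wilkinson [12] (1972) proved that if $A$ has a simple eigenvalue of condition number $\kappa>1$, then a matrix with a multiple eigenvalue lies within $\|A\|_2/\sqrt{\kappa^2-1}$ of $A$. Demmel [3] (1987) found such reciprocal relations between condition and distance in many other problems.

Kahan [9] (1972) proposed a general principle, which he stated qualitatively. Suppose the data are perturbed slightly so as to maximize multiplicities, and any further increase would take a much larger perturbation. Then the solution should be well conditioned as long as the multiplicities are conserved. Zeng [13] built an algorithm for multiple roots on this principle, and Zeng and Li [15] carried it over to matrices. They select the Jordan structure of highest codimension within a tolerance, and then the nearest matrix with that structure. They show that the structure is identifiable when the data error is small compared with the distance $\delta$ to the other structures of equal or higher codimension. They also prove that their staircase equations have a finite condition number.

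It is natural to ask whether this theory can be made quantitative. Is the condition number bounded by a fixed power of $1/\delta$, as in Wilkinson's theorem? Do data that identify the structure with a wide margin also determine the eigenvalues? Both answers are negative.

The closest earlier results treat one eigenvalue at a time. Kahan [9] bounded the sensitivity of a multiple eigenvalue by its spectral projector, which is large only if the multiplicity can be raised cheaply. Zeng [14] proved a qualitative analogue for perturbations that preserve the geometric multiplicity and the smallest Jordan block. In both results, the perturbation that improves one eigenvalue may split the others, so it need not increase the codimension. Edelman and Ma [6] explained failures of the staircase algorithm in finding a nearby structure. In our examples the structure is given, and the lower bounds apply to every method.

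Our results are organized as follows. In §2 we record an elementary upper bound of order $\delta^{-(r-1)}$ for matrices with $r$ distinct eigenvalues. Its proof uses only traces and algebraic multiplicities. Two constructions are developed in §3. In §4.1 they show that this exponent is exact for every $r\ge2$ (Theorem 2). In the worst case, therefore, preserving the whole Jordan structure gives no better exponent than preserving the multiplicities.

In §4.2 we let the dimension grow (Theorem 3 and Corollary 4). The condition number can be exponential in $n$ at inverse polynomial distance from the boundary of the bundle. It can be exponential in $\sqrt n$ at such a distance from all bundles of strictly higher codimension.

In §5 we exhibit a second obstruction, which condition numbers do not detect (Theorem 5). Even with a known structure, condition number at most 1 and $\delta\ge1/(4n)$, locating the spectrum to constant accuracy can require a number of correct digits proportional to $n$. Up to a constant factor, that many digits suffice with no structural information.

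## 2 Preliminaries

### 2.1 Notation and terminology

Matrices are complex unless stated otherwise, and distances between them are measured in the Frobenius norm $\|\cdot\|_F$. We write $\|\cdot\|_2$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute row sum, and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values. Spectra are compared in the Hausdorff distance. Every matrix constructed in §4 and §5 has spectral norm between 1 and 2, so absolute and relative errors are comparable.

The canonical vectors are $\mathbf e_1,\mathbf e_2,\dots$. The matrix $N_k$ is the nilpotent Jordan block of order $k$, with ones on the superdiagonal. The **companion matrix** of $f(z)=z^k+c_{k-1}z^{k-1}+\dots+c_0$ is $C(f)=N_k-\mathbf e_k[c_0,\dots,c_{k-1}]$. Since $(zI-C(f))[1,z,\dots,z^{k-1}]^\top=f(z)\mathbf e_k$, we have

$$\mathbf e_1^\top(zI-C(f))^{-1}\mathbf e_k=1/f(z).\tag{1}$$

### 2.2 Matrix bundles and three distances

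The **Segre characteristic** of an eigenvalue lists the sizes of its Jordan blocks in nonincreasing order. A **bundle** consists of all $n\times n$ matrices with a given collection of Segre characteristics $\{n_{i1}\ge n_{i2}\ge\cdots\}$, one for each distinct eigenvalue. It is a manifold of codimension

$$\sum_i\Big(-1+\sum_l(2l-1)n_{il}\Big),\tag{2}$$

and its boundary is a union of bundles of higher codimension [1, 4, 5].

**Definition 1.** For $A$ in a bundle $\Pi$, let

- $\delta_\partial(A)$ be the distance from $A$ to the boundary $\overline\Pi\setminus\Pi$;
- $\delta_>(A)$ be the distance to the union of the bundles of strictly higher codimension;
- $\delta_\ge(A)$ be the distance to the union of the bundles other than $\Pi$ of equal or higher codimension.

Thus $\delta_\ge\le\delta_>\le\delta_\partial$. The distance used in [15, §2.4] is $\delta_\ge$. The other two are natural readings of Kahan's hypothesis.

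We denote by $\Pi_{r,a}$ the bundle with $r$ distinct eigenvalues, each of Segre characteristic $\{a,a\}$. Its matrices have order $n=2ra$, and its codimension is $2n-r$.

### 2.3 The condition number on a bundle

Let $A\in\Pi$ have distinct eigenvalues $\lambda_1,\dots,\lambda_r$ of algebraic multiplicities $m_1,\dots,m_r$. A matrix $B\in\Pi$ close to $A$ also has $r$ distinct eigenvalues. Hence exactly one of them, $\lambda_i(B)$, is close to $\lambda_i$, and it has multiplicity $m_i$.

**Definition 2.** The **condition number of $\lambda_i$ on the bundle** is

$$\kappa(A,\lambda_i)=\limsup_{B\to A,\ B\in\Pi}\frac{|\lambda_i(B)-\lambda_i|}{\|B-A\|_F}.$$

This number limits every algorithm. The data $(A+B)/2$ may have come from either $A$ or $B$, and knowing $\Pi$ does not help to decide which.

The following bound is the classical argument for recovering nodes from power sums; compare Gautschi [8].

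**Proposition 1.** *If $A\in\mathbb C^{n\times n}$ has $r\ge2$ distinct eigenvalues, then*

$$\delta_\partial(A)\le\sqrt n\,\min_{i\ne l}|\lambda_i-\lambda_l|
\qquad\text{and}\qquad
\kappa(A,\lambda_i)\le\sqrt n\left(\frac{2\sqrt n\,\|A\|_2}{\delta_\partial(A)}\right)^{r-1}.$$

*The second bound therefore also holds with $\delta_>$ or $\delta_\ge$ in place of $\delta_\partial$.*

**Proof.** Take a Schur form with one diagonal block for each distinct eigenvalue, and add $\tau I$ to the block of $\lambda_i$. For all but finitely many $\tau$ the blocks have distinct eigenvalues. The matrix is then similar to their direct sum, so it lies in $\Pi$. At $\tau=\lambda_l-\lambda_i$ it has only $r-1$ distinct eigenvalues, so it lies in $\overline\Pi\setminus\Pi$. This proves the first bound.

Let $g_i=\prod_{l\ne i}(z-\lambda_l)$, let $P_i$ be an antiderivative of $g_i$, and put $\tau_l=\lambda_l(B)-\lambda_l$. Expanding $\operatorname{tr}P_i(B)-\operatorname{tr}P_i(A)$ once in the eigenvalues and once in the entries gives

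$$m_ig_i(\lambda_i)\tau_i=\operatorname{tr}\big(g_i(A)(B-A)\big)+O\big(\|B-A\|_F^2+\max_l|\tau_l|^2\big).$$

This holds for every $i$, and all $\tau_l\to0$. Hence $\max_l|\tau_l|=O(\|B-A\|_F)$, and

$$\kappa(A,\lambda_i)\le\frac{\|g_i(A)\|_F}{|g_i(\lambda_i)|}\le\frac{\sqrt n\,(2\|A\|_2)^{r-1}}{\prod_{l\ne i}|\lambda_i-\lambda_l|}.$$

Now apply the first bound. $\square$

## 3 Matrices with paired Jordan blocks

All our examples are small perturbations of a direct sum of one large companion block and several small blocks. The large block is nearly nilpotent. As is well known (see, e.g., [2]), tiny perturbations can then move its eigenvalues a long way. The small blocks determine where an eigenvalue can have a second Jordan block, and how large that block can be.

### 3.1 Coupling the blocks

The first lemma produces pairs of equal Jordan blocks. It uses the standard devices of realization theory, namely companion forms, partial fractions, and modes that are both uncontrollable and unobservable [10].

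**Lemma 1.** *Let $h>0$ and $p_1,\dots,p_q\in\mathbb C$, and let $f_1,\dots,f_q$ be monic of degree $j$. Put $Q_i=p_iI+hC(f_i)$, and assume that the polynomials $\varphi_i(z)=\det(zI-Q_i)$ are pairwise coprime. Write*

$$Q=Q_1\oplus\dots\oplus Q_q,\qquad \Phi=\varphi_1\cdots\varphi_q,\qquad \Phi_i=\Phi/\varphi_i.$$

*Let $G$ be a monic divisor of $\Phi$ with $k=2\deg G-\deg\Phi\ge1$, and let $\psi$ be the polynomial part of $G^2/\Phi$. For $\alpha\ne0$, let $\mathbf x$ and $\mathbf y$ have the blocks*

$$\mathbf x_i^\top=-\alpha^{-1}h^{1-j}\,\mathbf e_1^\top\Phi_i(Q_i)^{-1}G(Q_i),\qquad
\mathbf y_i=\alpha\,G(Q_i)\mathbf e_j.\tag{3}$$

*Then the eigenvalues of*

$$A=\begin{bmatrix}C(\psi)&\mathbf e_k\mathbf x^\top\\ \mathbf y\mathbf e_1^\top&Q\end{bmatrix}\tag{4}$$

*are the roots of $G$, and a root of multiplicity $a$ has Segre characteristic $\{a,a\}$.*

**Proof.** We first compute the characteristic polynomial. Write $G^2/\Phi=\psi+\sum_iu_i/\varphi_i$ with $\deg u_i<j$. Then $u_i\Phi_i\equiv G^2\pmod{\varphi_i}$, so

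$$\mathbf x_i^\top(zI-Q_i)^{-1}\mathbf y_i=-h^{1-j}\,\mathbf e_1^\top u_i(Q_i)(zI-Q_i)^{-1}\mathbf e_j.$$

Replacing $u_i(Q_i)$ by $u_i(z)I$ changes the right side by a polynomial in $z$, and by (1) the result is $-u_i/\varphi_i$. Both expressions vanish at infinity, so they are equal. Thus

$$\theta(z):=\mathbf x^\top(zI-Q)^{-1}\mathbf y=\psi-G^2/\Phi.$$

Taking a Schur complement and using (1) again,

$$\det(zI-A)=\Phi\,\det\big(zI-C(\psi)-\theta\,\mathbf e_k\mathbf e_1^\top\big)=\Phi\,(\psi-\theta)=G^2.$$

Next we show that $G(A)=O$. Suppose first that $\Phi$ has simple roots. The kernel $\mathcal K$ and the range $\mathcal R$ of $G(Q)$ are then complementary invariant subspaces of $Q$. By (3), $\mathbf y\in\mathcal R$ and $\mathbf x^\top$ vanishes on $\mathcal K$. Hence $\{\mathbf 0\}\oplus\mathcal K$ and $\mathbb C^k\oplus\mathcal R$ are complementary invariant subspaces of $A$. The characteristic polynomial of $A$ is $G$ on the first, and so it is $G^2/G=G$ on the second. The Cayley–Hamilton theorem gives $G(A)=O$.

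In general, perturb the roots of the $\varphi_i$ to be distinct, keeping $G$ as the product over the same sublist of roots. The matrix (4) depends continuously on these roots, so $G(A)=O$ follows in the limit.

Finally, let $(\boldsymbol\xi,\boldsymbol\zeta)$ be in the kernel of $zI-A$, with $\xi_1=0$. The first $k-1$ rows give $\boldsymbol\xi=\mathbf 0$, and then $(zI-Q)\boldsymbol\zeta=\mathbf 0$. Since $Q$ is nonderogatory, these vectors form a space of dimension at most one. So every eigenvalue of $A$ has at most two Jordan blocks. At a root of $G$ of multiplicity $a$, their sizes are at most $a$ and sum to $2a$. $\square$

**Example 1.** Take $q=h=\alpha=1$, $Q=N_3$ and $G=z^2$. Then $\psi=z$ and

$$A=\begin{bmatrix}0&0&0&-1\\1&0&1&0\\0&0&0&1\\0&0&0&0\end{bmatrix}.$$

This matrix has rank 2 and square zero, so its Segre characteristic is $\{2,2\}$.

### 3.2 The Jordan structures near a direct sum

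Let $\psi$ be any monic polynomial of degree $k\ge2$. Consider the matrix of order $n=k+qj\ge4$

$$M=C(\psi)\oplus\bigoplus_{i=1}^q(p_iI+hN_j),\tag{5}$$

where

$$0<h\le1/n,\qquad |p_i|\le1/2,\qquad |p_i-p_l|\ge4h\quad(i\ne l).\tag{6}$$

The open disks $D_i=\{z:|z-p_i|<2h\}$ are disjoint and lie in the unit disk.

**Lemma 2.** *Assume (6), and let $\|B-M\|_2<h/j$. Then*

$$\sigma_{n-2}(zI-B)\ge h/j-\|B-M\|_2\quad\text{for all }z,\tag{7}$$

*so every eigenvalue $\lambda$ of $B$ has at most two Jordan blocks. Let $b(\lambda)$ be the size of the smaller one, or $0$ if there is only one. Then $b(\lambda)=0$ outside the disks $D_i$, and*

$$\sum_{\lambda\in D_i}b(\lambda)\le j\quad\text{for each }i.\tag{8}$$

**Proof.** Consider the first $m-1$ rows of $zI-C(f)$, where $f$ has degree $m$. They do not depend on $f$. Delete the first column if $|z|\le1$, and the last column otherwise. The remaining bidiagonal matrix has an inverse of norm at most $m-1$, by its finite Neumann series. Thus $zI-C(f)$ has at most one singular value below $1/m$.

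It follows that each diagonal block of $zI-M$ has at most one singular value below $h/j$. If $z\notin D_i$, all singular values of $(z-p_i)I-hN_j$ are at least $h$. Therefore $\sigma_{n-2}(zI-M)\ge h/j$ everywhere, and $\sigma_{n-1}(zI-M)\ge h/j$ outside the disks. This gives (7), and it gives $b(\lambda)=0$ outside the disks.

Now delete row $k$ and column 1 of $zI-M$. The resulting matrix has determinant $\pm\prod_l(z-p_l)^j$. On the boundary of $D_i$ its smallest singular value is at least $h/j$. Hence the same minor of $zI-M-\tau(B-M)$ has no zero on that circle for $0\le\tau\le1$. By the argument principle, this minor of $zI-B$ has exactly $j$ zeros in $D_i$.

The greatest common divisor of the minors of order $n-1$ of $zI-B$ is the characteristic polynomial divided by the minimal polynomial. This quotient is $\prod_\lambda(z-\lambda)^{b(\lambda)}$, and (8) follows. $\square$

If such a matrix $B$ has $\rho$ distinct eigenvalues, then by (2) the codimension of its bundle is

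$$n-\rho+2\beta,\qquad\text{where }\ \beta=\sum_\lambda b(\lambda)\le n/2.\tag{9}$$

**Lemma 3.** *Let $r\ge2$ and $1\le s<a$. In (5) take $q=r$, $j=a+s$ and $k=r(a-s)$, so that $n=2ra$. Assume (6), and let $\|B-M\|_2<2h/n$.*

1. *If $B\in\overline{\Pi}_{r,a}$, then $B\in\Pi_{r,a}$.*
2. *If $a>(r-1)s$, the bundle of $B$ has codimension at most $2n-r$. In the case of equality, $B$ has exactly $r$ distinct eigenvalues $\mu_i\in D_i$. Their Segre characteristics are $\{b_i,b_i\}$, with $1\le b_i\le j$ and $\sum_ib_i=ra$.*

**Proof.** Lemma 2 applies because $j\le n/2$.

(1) Passing to the limit from $\Pi_{r,a}$, we obtain a monic $H$ of degree $r$ with $\det(zI-B)=H^{2a}$ and $H(B)^a=O$. A root of $H$ of multiplicity $m$ has at most two Jordan blocks, so its Segre characteristic is $\{ma,ma\}$. By (8), $ma\le j<2a$. Thus $m=1$.

(2) Write $\beta=ra-d$ with an integer $d\ge0$. By (9) the codimension is $2n-\rho-2d$. Suppose it is at least $2n-r$, so that $\rho+2d\le r$. Let $c\le\rho$ be the number of disks containing an eigenvalue with $b(\lambda)>0$.

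If $c\le r-1$, then $d\le\lfloor(r-c)/2\rfloor\le r-1-c$. By (8),

$$ra=\beta+d\le cj+(r-1-c)\le(r-1)(a+s),$$

which contradicts $a>(r-1)s$. Hence $c=\rho=r$ and $d=0$. The codimension is then $2n-r$, and $\beta=n/2$ forces the two blocks of each eigenvalue to be equal. $\square$

## 4 The sensitivity of an eigenvalue on its bundle

We apply Lemma 1 with small blocks that are slightly longer than the Jordan blocks they support. The identity

$$(w-v)^a(w+av)=w^{a+1}+O(v^2)\tag{10}$$

shows that an $a$-fold root can then move with no first-order change in its small block. The compensating root $-av$ is cancelled by the coupling, and it does not appear as a further eigenvalue of (4). It remains to choose the $r$ velocities so that the large block changes as little as possible.

### 4.1 The exact exponent

**Theorem 2.** *Let $r\ge2$, $a=r+1$ and $n=2ra$. There are positive constants $c_r$ and $C_r$ with the following property. For every sufficiently small $t>0$ there is a real matrix $A\in\Pi_{r,a}$ with $\|A\|_2\le2$ such that*

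$$c_rt\le\delta_\ge(A)\le\delta_>(A)\le\delta_\partial(A)\le C_rt$$

*and, for every eigenvalue $\lambda$ of $A$,*

$$c_r\,t^{-(r-1)}\le\kappa(A,\lambda)\le C_r\,t^{-(r-1)}.$$

*In particular, the exponent in Proposition 1 cannot be lowered for any of the three distances.*

**Proof.** Implied constants depend only on $r$. Put $s=1$, $j=a+1$ and, for $i=1,\dots,r$,

$$\xi_i=n^{-i},\qquad p_i=t\xi_i,\qquad h=t\,n^{-r-2},\qquad \nu_i=\prod_{l\ne i}(\xi_i-\xi_l)^{-1}.$$

Condition (6) holds for $t\le1$. For $v$ near 0, apply Lemma 1 with

$$f_i(w)=(w-\nu_iv)^a(w+a\nu_iv),\qquad G(z)=\prod_i(z-p_i-h\nu_iv)^a,\qquad\alpha=t^{r-ra}.$$

Here $k=r(a-1)\ge2r$. We obtain a holomorphic curve $A(v)$ in $\Pi_{r,a}$, real for real $v$, with eigenvalues $p_i+h\nu_iv$. Set $A=A(0)$.

*The condition number.* We estimate the derivative at $v=0$ of each block of (4). By (10), the derivatives of $Q$ and $\Phi$ vanish.

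The matrices $Q_i$ and the roots of $G$ and $\Phi$ are proportional to $t$. Hence (3) gives

$$\mathbf x(v)=t^{k+1-r}\,\hat{\mathbf x}(v),\qquad\mathbf y(v)=t^r\,\hat{\mathbf y}(v),\tag{11}$$

where $\hat{\mathbf x}$ and $\hat{\mathbf y}$ are holomorphic and independent of $t$. The derivatives of $\mathbf x$ and $\mathbf y$ are therefore $O(t^r)$.

The choice of the $\nu_i$ gives the partial fraction identity $\sum_i\nu_i/(z-p_i)=t^{r-1}/\prod_i(z-p_i)$. Consequently

$$\frac{\partial}{\partial v}\frac{G^2}{\Phi}\bigg|_{v=0}
=-2ah\prod_i(z-p_i)^{a-1}\sum_i\frac{\nu_i}{z-p_i}
=-2ah\,t^{r-1}\prod_i(z-p_i)^{a-2}.$$

Taking polynomial parts commutes with differentiation in $v$. So this polynomial is the derivative of $\psi$, and its coefficients are $O(t^r)$.

Altogether $\|A'(0)\|_F=O(t^r)$, while the $i$-th eigenvalue moves with speed $h|\nu_i|$, a positive constant times $t$. This proves the lower bound on $\kappa$.

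*The distance.* Let $M$ be the block diagonal part of $A$, which has the form (5). By (11), $\|A-M\|_F=O(t^r)$, and this is at most $h/n$ for small $t$. Let $\|B-A\|_F<h/n$, and suppose that the bundle of $B$ has codimension at least $2n-r$. By Lemma 3(2), $B$ has eigenvalues $\mu_i\in D_i$ with Segre characteristics $\{b_i,b_i\}$. Comparing the traces of $A$ and $B$,

$$2t\,\Big|\sum_i(b_i-a)\xi_i\Big|\le|\operatorname{tr}(B-A)|+2\sum_ib_i|\mu_i-p_i|\le h+2nh<t\,n^{-r}.\tag{12}$$

We have $|b_i-a|\le a\le n/4$. If $i$ were the first index with $b_i\ne a$, the sum on the left would have modulus at least

$$n^{-i}\Big(1-\frac{n/4}{n-1}\Big)\ge\frac{n^{-r}}2,$$

contrary to (12). Thus $B\in\Pi_{r,a}$, and $\delta_\ge(A)\ge h/n$.

Both upper bounds now follow from Proposition 1. $\square$

**Remark.** Theorem 2 excludes every bound of the form $\kappa\le C(n)\,(\|A\|_2/\delta_\ge)^p$ with $p$ independent of $n$, however fast $C(n)$ grows. On the bundle of matrices with only simple eigenvalues, Wilkinson's theorem gives such a bound with $p=1$.

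### 4.2 Growth with the dimension

Placing the eigenvalues on a circle makes all constants polynomial in $n$. We also lengthen the small blocks by an arbitrary amount $s$, which makes the cancellation in (10) hold to higher order.

**Theorem 3.** *Let $r\ge2$, $s\ge1$, $a\ge s+2$ and $n=2ra$. Let $0<t\le1/2$ satisfy $3n^4t^{r-1}\le1$, and let $\omega$ be a primitive $r$-th root of unity. There is a holomorphic curve $A(u)$ in $\Pi_{r,a}$, defined for $|u|\le1$, with eigenvalues*

$$\lambda_i(u)=t\,\omega^i\Big(1+\frac{u}{4an^2}\Big),\qquad i=1,\dots,r,\tag{13}$$

*such that*

$$\|A(u)-A(0)\|_F\le6n\,t^r|u|+|u|^{s+1}.\tag{14}$$

*The matrix $A=A(0)$ satisfies $\|A\|_2\le2$,*

$$\delta_\partial(A)\ge\frac t{n^3},\qquad\text{and}\qquad\kappa(A,\lambda)\ge\frac{t^{-(r-1)}}{6n^4}\ \text{ for every eigenvalue }\lambda.$$

*If $a>(r-1)s$, then also $\delta_>(A)\ge t/n^3$.*

**Proof.** Put $j=a+s$, $k=r(a-s)$, $p_i=t\omega^i$ and $h=t/n^2$. Since $|p_i-p_l|\ge4t/r$, condition (6) holds. Let $M$ be the matrix (5) with $\psi=z^k$.

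*The small blocks.* For $v=u/(4a)$ define

$$F_v(w)=(w-v)^a\sum_{l=0}^s\binom{a+l-1}{l}v^lw^{s-l}.$$

The sum is a truncation of the series of $w^s(1-v/w)^{-a}$, so $F_v-w^j=O(v^{s+1})$.

We have $\binom{a+l-1}{l}\le a^l$ and $a|v|\le1/4$. Hence all roots of $F_v$ have modulus at most $1/2$. Also, the absolute values of its nonleading coefficients sum to at most $\frac43e^{1/4}-1<1$. Together with the Schwarz lemma in $u$, this gives

$$\|C(F_v)\|_\infty\le1,\qquad\|C(F_v)-N_j\|_F\le|u|^{s+1}.\tag{15}$$

Let $\Delta=\prod_{l\ne i}|p_i-p_l|=rt^{r-1}$. Apply Lemma 1 with

$$f_i=F_{\omega^iv},\qquad G=\prod_i(z-\lambda_i(u))^a,\qquad\alpha=t^r(h\Delta)^{-a}.$$

The roots of $\varphi_i$ lie within $h/2$ of $p_i$, so the $\varphi_i$ are pairwise coprime. The lemma gives a holomorphic curve $A(u)$ in $\Pi_{r,a}$ with the eigenvalues (13).

Write $A(u)=M+P(u)+E(u)$. Here $P(u)$ contains the changes in the small blocks, and $E(u)$ contains $C(\psi)-N_k$ and the two coupling blocks. By (15),

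$$\|P(u)\|_F\le\sqrt r\,h\,|u|^{s+1}\le|u|^{s+1}.\tag{16}$$

*The large block.* The roots of $\varphi_i$ are those of $\varphi_r$ multiplied by $\omega^i$. Let $\zeta_1,\dots,\zeta_s$ be the roots of $\varphi_r/(z-\lambda_r)^a$. With $Z=z^r$,

$$\frac{G^2}{\Phi}=Z^{a-s}\,(1-\lambda_r^r/Z)^a\prod_{l=1}^s(1-\zeta_l^r/Z)^{-1}.$$

The numbers $\lambda_r^r$ and $\zeta_l^r$ have modulus at most $(t+h/2)^r\le2t^r$. The expansion at infinity is therefore dominated coefficientwise by $Z^{a-s}(1-2t^r/Z)^{-j}$. Since $2jt^r\le1/2$, the absolute values of the coefficients of $\psi-z^k$ sum to at most

$$(1-2t^r)^{-j}-1\le4jt^r\le2nt^r.$$

*The coupling.* By (15),

$$\|(Q_i-\lambda_iI)^a\|_\infty\le h^a\Big(1+\frac1{4a}\Big)^a\le e^{1/4}h^a.$$

If $\zeta$ is a root of $\varphi_l$ with $l\ne i$, then $Q_i-\zeta I=(p_i-p_l)(I+X)$, where

$$\|X\|_\infty\le\frac{3h/2}{4t/r}\le\frac1{16n}.$$

The last inequality uses $r\le n/6$. A product of at most $2n$ factors $(I+X)^{\pm1}$ thus has norm at most $8/7$. The matrices $G(Q_i)$ and $\Phi_i(Q_i)^{-1}$ together involve $(r-1)(a+j)\le2n$ such factors. Hence

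$$\|G(Q_i)\|_\infty\le2(h\Delta)^a,\qquad\|\Phi_i(Q_i)^{-1}G(Q_i)\|_\infty\le2(h\Delta)^a\Delta^{-j}.$$

By (3), the entries of $\mathbf y$ have modulus at most $2t^r$. Those of $\mathbf x$ have modulus at most $2ht^{-r}(h\Delta)^{a-s}$. This is also at most $2t^r$, because $h\Delta\le t^r$ and $a-s\ge2$. Combining these estimates,

$$\|E(u)\|_F\le\sqrt{4n^2+8n}\;t^r\le3nt^r\qquad(|u|\le1).\tag{17}$$

*Conclusion.* The Schwarz lemma and (17) give $\|E(u)-E(0)\|_F\le6nt^r|u|$. With (16), this proves (14). Since $4a\le n$, (13) gives

$$|\lambda_i(u)-\lambda_i(0)|\ge t|u|/n^3.\tag{18}$$

Dividing by (14) and letting $u\to0$ proves the bound on $\kappa$.

Finally, $\|A-M\|_F\le3nt^r\le h/n$ by hypothesis, so $\|A\|_2\le2$. Lemma 3 applies to every $B$ with $\|B-A\|_F<h/n=t/n^3$, and it gives both distance bounds. $\square$

**Corollary 4.** *The following hold for all sufficiently large $r$, with matrices of spectral norm at most 2.*

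1. *For $n=6r$ there is a matrix with $\delta_\partial\ge1/(2n^3)$, all of whose eigenvalues satisfy $\kappa\ge2^{n/6}/(12n^4)$.*
2. *For $n=2r^2$ there is a matrix with $\delta_>\ge1/(2n^3)$, all of whose eigenvalues satisfy $\kappa\ge2^{\sqrt{n/2}}/(12n^4)$.*
3. *Let $1\le s\le r$, $n=2r^2s$ and $6n2^{-r}\le\varepsilon\le1/(8n^3)$. There are two matrices in one bundle, both with $\delta_>\ge1/(4n^3)$, that lie within $\varepsilon$ of the same data and whose spectra are at least $\varepsilon^{1/(s+1)}/(2n^3)$ apart.*

**Proof.** Take $t=1/2$ in Theorem 3. Its hypothesis becomes $6n^4\le2^r$, which holds for large $r$ in each case. For (1) take $s=1$ and $a=3$. For (2) take $s=1$ and $a=r$.

For (3) take $a=rs$, and use $A(0)$ and $A(u)$ with $u=\varepsilon^{1/(s+1)}$. By (14) they are within $2\varepsilon$ of each other, so their midpoint serves as the data. Moreover $\delta_>(A(u))\ge\delta_>(A(0))-2\varepsilon$ and $\|A(u)\|_2\le1+h/n+2\varepsilon\le2$. Since $u>0$, the two spectra lie on concentric circles, whose radii differ by at least $u/(2n^3)$ by (18). $\square$

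**Remark.** Part (3) restores the fractional-power loss of digits that the regularization is designed to remove. It does so over a range of about $r$ bits of data accuracy, with the structure known exactly. For $s=r$, (14) places the whole arc $0\le u\le1/2$ in a ball of radius $O(n2^{-r})$. Along this arc every eigenvalue moves by at least $1/(4n^3)$.

**Remark.** One may also ask for the best exponent in Proposition 1 as a function of $n$ alone. For $\delta_\partial$ and $n=6r$, letting $t\to0$ in Theorem 3 shows that it lies between $n/6-1$ and $n-1$. For $\delta_>$ and $\delta_\ge$, our lower bound is of order $\sqrt n$, and we do not determine the true order. Also, Corollary 4 does not exclude nearby bundles of equal codimension. Theorem 2 does, and so does the next theorem.

## 5 Well-conditioned Jordan forms that the data cannot separate

A condition number describes a bundle only near one point. The bundle may return very close to that point with a different spectrum.

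To state this in the terms of [15], we recall their staircase condition number for an eigenvalue $\lambda$ with Segre characteristic $\{1,1\}$. Let the columns of $Y\in\mathbb C^{n\times2}$ be an orthonormal basis of the eigenspace. Take these columns as both sets of auxiliary vectors, as in the refinement step of [15, §5.2]. The Jacobian of the staircase equations is then

$$J(\sigma,W)=\big((A-\lambda I)W-\sigma Y,\ Y^{\mathsf H}W\big),\qquad\sigma\in\mathbb C,\ W\in\mathbb C^{n\times2},\tag{19}$$

and the **staircase condition number** is $2/\sigma_{\min}(J)$.

**Theorem 5.** *Let $n=6\ell$ with $\ell\ge2$, and let $0<t\le1/2$ satisfy $4nt^{\ell-1}\le1$. There are a matrix $M$ and diagonalizable matrices $A_1,A_2\in\Pi_{3\ell,1}$, all of spectral norm at most 2, with the following properties for $m=1,2$.*

1. $\|A_m-M\|_F\le2t^{\ell}$.
2. $\delta_\ge(A_m)\ge t/(2n)$.
3. *Every eigenvalue of $A_m$ has $\kappa\le1$ and staircase condition number at most $10n/t$.*
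4. *One third of the eigenvalues of $A_m$ are at distance at least $t/3$ from the spectrum of the other matrix.*

*The choice $t=1/2$ is allowed whenever $n\ge54$.*

**Proof.** Put $Z=z^\ell$, $\gamma_0=(t/3)^\ell$, $\gamma_1=(2t/3)^\ell$ and $\gamma_2=t^\ell$. Define

$$\Phi=(Z^2-\gamma_0^2)(Z-\gamma_1)(Z-\gamma_2),\qquad G_m=(Z^2-\gamma_0^2)(Z-\gamma_m).$$

The roots $p_1,\dots,p_{4\ell}$ of $\Phi$ lie on the circles of radii $t/3$, $2t/3$ and $t$. They are at least $4t/n$ apart. Take $j=1$, $f_i(w)=w$ and $h=t/n$, so that (6) holds, and let

$$M=N_{2\ell}\oplus\operatorname{diag}(p_1,\dots,p_{4\ell}).$$

Let $A_m$ be given by Lemma 1 with $G=G_m$, and with $\alpha$ chosen below. Then $A_m\in\Pi_{3\ell,1}$. The spectrum of $A_1$ occupies the inner and middle circles, and that of $A_2$ the inner and outer circles. This proves (4).

(1) Write $\gamma=\gamma_m$ and $\gamma'=\gamma_{3-m}$. Division gives

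$$\frac{G_m^2}{\Phi}=Z^2-\gamma_0^2+(\gamma'-\gamma)(Z+\gamma')+\frac{(\gamma'-\gamma)(\gamma'^2-\gamma_0^2)}{Z-\gamma'}.$$

So $\psi-z^{2\ell}$ has at most two nonzero coefficients, each of modulus at most $t^\ell$.

By (3), $x_i=y_i=0$ when $p_i$ is a root of $G_m$. At the remaining $\ell$ points we have $p_i^\ell=\gamma'$, and $G_m(p_i)$ takes a common nonzero value. Choose $\alpha$ so that $y_i=t^\ell/\sqrt\ell$ there. The number $-x_iy_i$ is the residue of $G_m^2/\Phi$ at $p_i$, so

$$|x_iy_i|=\frac{|\gamma'-\gamma|\,(\gamma'^2-\gamma_0^2)\,|p_i|}{\ell\,\gamma'}\le\frac{t^{2\ell}}{\ell}.$$

Hence $\|\mathbf x\|_2,\|\mathbf y\|_2\le t^\ell$. This proves (1) and the bound on the norms.

(2) By hypothesis $2t^\ell\le h/2$. So Lemma 2 applies to every $B$ with $\|B-A_m\|_F<h/2$, and it gives $b(\lambda)\le1$ for all $\lambda$. In (9) we therefore have $\beta\le\rho$, and

$$n-\rho+2\beta\le n+\beta\le3n/2.$$

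Equality forces $\beta=\rho=n/2$, which means $B\in\Pi_{3\ell,1}$. This bundle has codimension $3n/2$, so (2) follows.

(3) Let $\lambda=p_i$ be a root of $G_m$. Since $x_i=y_i=0$, the corresponding canonical vector $\mathbf e$ is both a left and a right eigenvector of $A_m$.

As $B\to A_m$ within the bundle, the eigenspace of $\lambda(B)$ is a spectral subspace, so it converges to the eigenspace of $\lambda$. Choose eigenvectors $\mathbf w\to\mathbf e$. Then

$$(\lambda(B)-\lambda)\,\mathbf e^\top\mathbf w=\mathbf e^\top(B-A_m)\mathbf w,$$

which gives $\kappa\le1$.

Now suppose that the pair $J(\sigma,W)$ in (19) has norm at most 1. Multiplying its first component by $\mathbf e^\top$ gives $|\sigma|\le1$, because $\|\mathbf e^\top Y\|_2=1$. Hence $\|(A_m-\lambda I)W\|_F\le1+\sqrt2$.

By (7), the nonzero singular values of $A_m-\lambda I$ are at least $t/(2n)$. So the part of $W$ orthogonal to the eigenspace has norm at most $2(1+\sqrt2)n/t$. The remaining part has norm $\|Y^{\mathsf H}W\|_F\le1$. Since $n/t\ge24$, the pair $(\sigma,W)$ has norm at most $5n/t$. Thus $\sigma_{\min}(J)\ge t/(5n)$. $\square$

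**Remark.** Give any method the data $M$, the error bound $\varepsilon=2t^{n/6}$, the exact Jordan structure, and the guarantees (2) and (3). Its computed spectrum is in error by at least $t/6$ for one of $A_1$ and $A_2$. To do better, it needs more than $\frac n6\log_2(1/t)-1$ bits of data accuracy.

This count is sharp up to a constant factor. By Elsner's theorem [7], the spectra of any $A,B\in\mathbb C^{n\times n}$ are within

$$(\|A\|_2+\|B\|_2)^{1-1/n}\,\|A-B\|_2^{1/n}$$

of each other. For matrices of norm at most 2, the spectrum of the data therefore has error less than $t/6$ once the data have $n\log_2(24/t)$ correct bits. No structural information is used in this bound.

**Remark.** Zeng and Li suggest detecting failures from residuals and staircase condition numbers. Such a test cannot certify the spectrum of the underlying matrix. Every exact eigentriplet of $A_2$ has residual at most $4t^\ell$ when tested against $A_1$. The Jacobian (19) changes by at most $4t^\ell$ in norm. If $40nt^{\ell-1}\le1$, the staircase condition numbers computed with $A_1$ are thus at most $20n/t$. The Jordan structure is also correct, yet one third of the eigenvalues are wrong by at least $t/3$. This is consistent with the regularity theorems of [15], which are local.

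**Example 2.** The table evaluates the bounds of Theorem 5 for three choices of parameters. In each row, both $A_1$ and $A_2$ are within the double precision unit roundoff $2^{-53}$ of the same matrix $M$, which has spectral norm 1. The entries are proved bounds, not computed results.

| $n$ | $t$ | data error at most | $\delta_\ge$ at least | staircase condition at most | spectra apart by at least |
|---|---|---|---|---|---|
| 54 | $1/100$ | $2\times10^{-18}$ | $9.2\times10^{-5}$ | 54000 | $1/300$ |
| 102 | $1/10$ | $2\times10^{-17}$ | $4.9\times10^{-4}$ | 10200 | $1/30$ |
| 324 | $1/2$ | $2^{-53}$ | $7.7\times10^{-4}$ | 6480 | $1/6$ |

## References

[1] V. I. Arnold, *On matrices depending on parameters*, Russian Math. Surveys, 26 (1971), pp. 29–43.

[2] E. B. Davies and M. Hager, *Perturbations of Jordan matrices*, J. Approx. Theory, 156 (2009), pp. 82–94.

[3] J. W. Demmel, *On condition numbers and the distance to the nearest ill-posed problem*, Numer. Math., 51 (1987), pp. 251–289.

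[4] J. W. Demmel and A. Edelman, *The dimension of matrices (matrix pencils) with given Jordan (Kronecker) canonical forms*, Linear Algebra Appl., 230 (1995), pp. 61–87.

[5] A. Edelman, E. Elmroth and B. Kågström, *A geometric approach to perturbation theory of matrices and matrix pencils. Part II: A stratification-enhanced staircase algorithm*, SIAM J. Matrix Anal. Appl., 20 (1999), pp. 667–699.

[6] A. Edelman and Y. Ma, *Staircase failures explained by orthogonal versal forms*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1004–1025.

[7] L. Elsner, *An optimal bound for the spectral variation of two matrices*, Linear Algebra Appl., 71 (1985), pp. 77–80.

[8] W. Gautschi, *On inverses of Vandermonde and confluent Vandermonde matrices*, Numer. Math., 4 (1962), pp. 117–123.

[9] W. Kahan, *Conserving confluence curbs ill-condition*, Technical Report, Computer Science, University of California, Berkeley, 1972.

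[10] T. Kailath, *Linear Systems*, Prentice-Hall, 1980.

[11] A. Ruhe, *Properties of a matrix with a very ill-conditioned eigenproblem*, Numer. Math., 15 (1970), pp. 57–60.

[12] J. H. Wilkinson, *Note on matrices with a very ill-conditioned eigenproblem*, Numer. Math., 19 (1972), pp. 176–178.

[13] Z. Zeng, *Computing multiple roots of inexact polynomials*, Math. Comp., 74 (2005), pp. 869–903.

[14] Z. Zeng, *Sensitivity and computation of a defective eigenvalue*, SIAM J. Matrix Anal. Appl., 37 (2016), pp. 798–817; arXiv:2103.03185.

[15] Z. Zeng and T.-Y. Li, *A numerical method for computing the Jordan Canonical Form*, arXiv:2103.02086, 2021.
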